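# Where Player Inference Leads in Output Agreement Games

Claude

*Autonomous unpublished manuscript*

An output agreement mechanism pays two players according to how close their answers are. Waggoner and Chen asked what happens when a player starts from her truthful answer and iterates best responses. This inference reaches the common-knowledge answer when the query is a mean, but it can fail for the median and the mode. We ask where it leads in general. First, for arbitrary metrics and without continuity assumptions, we show that it always reaches the common-knowledge answer only if, after relabeling reports, the mechanism asks for a mean in a Hilbert space and charges best responses the squared distance. Second, for every power $p>1$ of every smooth, strictly convex norm on $\mathbb R^n$, we determine the closure of the set of answers to which inference can converge when the distribution of the truth is fixed. On the line, for every $p\neq2$, this is the whole interval spanned by the truth. For some norms arbitrarily close to the Euclidean one, it is all of $\mathbb R^n$. Both statements hold even if one player always knows the truth and the other almost always does. We close with a sharp criterion for when a convex loss on the line resists this effect among many players.

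Additional Key Words and Phrases: Output agreement, common knowledge, higher-order beliefs, information elicitation

## 1. INTRODUCTION

A requester who cannot check an answer can still ask two people and pay them for agreeing, as the ESP Game does [von Ahn and Dabbish 2004]. Every constant report is then an equilibrium, so the requester relies on her question to guide the players toward a useful one.

Waggoner and Chen [2013] model this guidance as *player inference*. A player considers answering truthfully, then considers her opponent's best response, then her own response to that, and so on. If the query is a mean and the loss is squared Euclidean distance, the process converges to the correct answer given the players' common knowledge. If the query is a median or a mode, it can settle on an answer that both players know to be false.

These examples leave the designer with little guidance. The median and the mode jump as beliefs change, and one might blame their failure on this. Perhaps any smooth, strictly convex loss works, or nearly works. We therefore ask: *If the reward and the distribution of the truth are fixed, and only who knows what is varied, which answers can the players end up agreeing on?*

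**This paper.** We first identify the mechanisms for which inference always ends at the common-knowledge answer. Up to relabeling, the positive example of Waggoner and Chen is essentially the only one.

We then answer the question for the losses $\|a-a'\|^p$. Inference always converges, and its limit obeys just two constraints. It cannot cross certain hyperplanes determined by the norm. When $p=2$, it must also agree with the mean on the Euclidean summand of the space, if there is one. Every point satisfying these constraints can be approximated.

For example, let the truth be $1$ with probability $0.001$ and $0$ otherwise, and let nothing nontrivial be common knowledge. With loss $|a-a'|^2$, inference converges to $0.001$. With loss $|a-a'|^{2.001}$, it can converge to a report above $0.999$.

**Contributions.** Theorem 3.2 characterizes the mechanisms that always work. Theorem 4.3, the main result, determines the possible limits under norm-based rewards. Its proof shows that repeated regrouping of a population can move its barycenter to any point allowed by the two constraints, and that two players with fixed partitions can carry out any such regrouping. Theorem 5.1 treats cycles of players on the line. A smooth, strictly convex loss either keeps inference under quantitative control or lets it go anywhere in the range of the truth, and the dividing condition is $\ell'(z)=cz+O(z^2)$ with $c>0$.

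### 1.1. Related Work

The closest results are Propositions 5.3 and 5.5 of Waggoner and Chen [2013], described above. They also observe that their counterexample can be made arbitrarily bad. Their positive result rests on Samet [1998]. Golub and Morris [2020] obtain extreme conventions from linear best responses and heterogeneous priors. Our players always share a prior.

Cerreia-Vioglio et al. [2023] extend Samet's theorem beyond expected utility. They relate agreement of the limits of higher-order expectations to dynamic consistency, and show that the limit can differ from the common ex-ante evaluation. The first step of Theorem 3.2 is an observation of this kind. Stiles [1965] showed that alternating nearest-point maps in non-Euclidean spaces can miss the nearest point of the intersection. Failure of the tower rule for Fréchet means is also known [e.g., McCormack and Hoff 2020]. Amir et al. [2025] and Gan [2026] study how quickly scalar $\ell^p$ best-response dynamics reach consensus. To our knowledge, none of this work determines the set of attainable limits. Our answer resembles the agenda theorem of McKelvey [1976], with an information structure in place of the agenda.

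Several tools are borrowed. The tower property is a classical axiom for means [Kolmogorov 1930]. That symmetry singles out quadratic scoring goes back to Savage [1971] and Selten [1998], and our Hilbert space is constructed as in Schoenberg [1938]. Sets closed under barycenters are studied as *optimal sets* by Beauzamy and Maurey [1977]. Lemma 4.5 and the facts about projections in Section 4.4 belong in substance to that literature, and we include proofs for completeness. Lemma 4.6 is a martingale duality in the style of Aumann and Hart [1986]. Lemma 4.8 uses a Łojasiewicz-type path length argument [Absil et al. 2005].

## 2. A MODEL OF PLAYER INFERENCE

Write $\Delta(Y)$ for the finitely supported distributions on a set $Y$, and $\delta_y$ for a point mass. A *setting* consists of a finite state space $\Omega$, a common prior with full support, partitions $\Pi_1,\Pi_2$ of $\Omega$, and a random variable $t:\Omega\to Y$ called the *truth*. The common-knowledge partition $\Pi$ is the finest common coarsening of $\Pi_1$ and $\Pi_2$. The setting is *connected* if $\Pi=\{\Omega\}$. Unlike Waggoner and Chen, we let $\Omega$ vary.

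An *output agreement mechanism* consists of a metric space $(A,d)$ of reports, a query $T:\Delta(Y)\to A$, and a nonincreasing reward $h$ with $h(r)<h(0)$ for $r>0$. Both players receive $h(d(a_1,a_2))$. We work with the loss
$$L(a,a')=h(0)-h(d(a,a')),\qquad L(a,\nu)=\textstyle\sum_x\nu(x)L(a,x).$$
A *best response to* $\nu\in\Delta(A)$ is a minimizer of $L(\cdot,\nu)$.

A *strategy* of player $i$ is a map $\Omega\to A$ that is constant on the cells of $\Pi_i$. Her *truthful* strategy applies $T$ to the law of $t$ given her cell. The *common-knowledge answer* applies $T$ to the law of $t$ given the cell of $\Pi$.

An *inference sequence* begins with the truthful strategy of either player. Each later term is a best response of the other player to the preceding term. Inference runs separately on each cell of $\Pi$, so connected settings capture all of its behavior.

We use the following form of the theorem of Samet [1998]: on a finite probability space, alternately conditioning a real random variable on $\Pi_1$ and $\Pi_2$ converges to its conditional expectation given $\Pi$.

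## 3. MECHANISMS THAT ALWAYS REACH COMMON KNOWLEDGE

*Definition 3.1.* A mechanism is *exact* if, in every setting, every finite inference sequence can be continued, and every infinite one converges in each state to the common-knowledge answer.

Let $A_0=T(\Delta(Y))$ be the set of reports that are truthful for some belief.

**THEOREM 3.2.** *A mechanism is exact if and only if there is an injection $e$ of $A_0$ into a real Hilbert space such that:*

1. *$e(T(\mu))=\sum_y\mu(y)\,e(T(\delta_y))$ for all $\mu\in\Delta(Y)$.*
2. *Each $\nu\in\Delta(A_0)$ has a unique best response $b(\nu)$. It lies in $A_0$ and satisfies $e(b(\nu))=\sum_x\nu(x)e(x)$.*
3. *$L(b(\nu),x)=\|e(b(\nu))-e(x)\|^2$ for every $x$ in the support of $\nu$.*

*If the mechanism is exact and $h$ is continuous, then $L(x,y)=\|e(x)-e(y)\|^2$ for all $x,y\in A_0$.*

PROOF. Suppose the mechanism is exact. We derive a tower property, then a bias–variance identity, and then use the symmetry of $L$.

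*Step 1.* Take $\mu_j\in\Delta(Y)$ and positive weights $\alpha_j$ summing to one. Draw $j$ with probability $\alpha_j$ and then $t\sim\mu_j$. Player 1 observes $j$, and player 2 observes nothing. Player 2 has a best response $a$ to truthful play. For any such $a$, inference may continue with the constant $a$ forever, so $a=T(\sum\alpha_j\mu_j)$.

Thus every $\nu\in\Delta(A_0)$ has a unique best response $b(\nu)\in A_0$, and
$$b\Big(\sum\alpha_j\delta_{T(\mu_j)}\Big)=T\Big(\sum\alpha_j\mu_j\Big).\tag{1}$$
Writing each atom as a value of $T$ and applying (1) gives $b(\delta_x)=x$ and $b(\sum\alpha_j\nu_j)=b(\sum\alpha_j\delta_{b(\nu_j)})$. In particular, replacing a component $\nu$ of a mixture by $\delta_{b(\nu)}$ does not change the best response.

*Step 2.* Let $G(\nu)=L(b(\nu),\nu)$. Fix $\nu,\rho\in\Delta(A_0)$, and for $u\ge0$ put
$$f(u)=\min_c\,[L(c,\nu)+uL(c,\rho)],\qquad g(u)=\min_c\,[L(c,b(\nu))+uL(c,\rho)].$$
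By Step 1, both minima are attained at $c_u=b\big(\frac{\nu+u\rho}{1+u}\big)$. Let $q(u)=L(c_u,\rho)$. For $u<v$, both $f(v)-f(u)$ and $g(v)-g(u)$ lie between $(v-u)q(v)$ and $(v-u)q(u)$.

Dividing $[0,u]$ into $k$ equal parts shows that $f-g$ changes over $[0,u]$ by at most $(u/k)(q(0)-q(u))$. Hence $f-g$ is constant, with value $G(\nu)$. Every $\sigma$ whose support contains that of $\nu$ has the form $\frac{\nu+u\rho}{1+u}$, so for all such $\sigma$,
$$L(b(\sigma),\nu)=L(b(\sigma),b(\nu))+G(\nu).\tag{2}$$

*Step 3.* Fix a finite $C\subseteq A_0$, and let $U$ be the set of distributions with support exactly $C$. Define
$$B(\sigma,\nu)=L(b(\sigma),b(\nu))+G(\sigma)+G(\nu)\qquad(\sigma\in U,\ \nu\in\Delta(C)).$$
By (2), $B$ is affine in $\nu$. It is symmetric on $U\times U$, so it is the restriction of a symmetric bilinear form on $\mathbb R^C$.

We have $G(\nu)=\frac12B(\nu,\nu)$ on $U$. This extends to $\Delta(C)$ by letting $s\to0$ in
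$$(1-s)G(\nu)+sG(\sigma)\le G((1-s)\nu+s\sigma)\le(1-s)G(\nu)+sL(b(\nu),\sigma).$$
Put $Q(\zeta)=-\frac12B(\zeta,\zeta)$ for signed measures $\zeta$ of total mass zero. Then
$$L(b(\sigma),b(\nu))=Q(\sigma-\nu)\qquad(\sigma\in U,\ \nu\in\Delta(C)),\tag{3}$$
$$Q(\sigma-\nu)=4G\big(\tfrac{\sigma+\nu}2\big)-2G(\sigma)-2G(\nu)\qquad(\sigma,\nu\in\Delta(C)).\tag{4}$$
By (3), $Q\ge0$. By (4), $Q$ does not depend on $C$. So $Q$ is a positive semidefinite quadratic form on the finitely supported signed measures of mass zero on $A_0$. Take the quotient by its null space and complete it. Fix $x_0\in A_0$, and let $e(x)$ be the class of $\delta_x-\delta_{x_0}$.

*Step 4.* Given $\nu$, choose $\sigma$ whose support contains $b(\nu)$ and the support of $\nu$. The distributions $\frac12(\sigma+\nu)$ and $\frac12(\sigma+\delta_{b(\nu)})$ have the same support and the same best response. By (3), $Q(\nu-\delta_{b(\nu)})=0$. This proves item 2, and item 1 follows from (1). Item 3 is (3) with a point mass as the second distribution.

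If $e(x)=e(y)$, then (4) gives $G(\frac12\delta_x+\frac12\delta_y)=0$. The best response to this mixture is then also a best response to $\delta_x$ and to $\delta_y$, so $x=y$.

For the last assertion, let $a_s=b((1-s)\delta_x+s\delta_y)$ with $0<s<1$. Since $L(a_s,x)=s^2\|e(x)-e(y)\|^2$, we have $a_s\to x$ as $s\to0$. If $h$ is continuous, we may pass to the limit in $L(a_s,y)=(1-s)^2\|e(x)-e(y)\|^2$.

*Converse.* Under items 1 and 2, $e$ turns inference into iterated conditional expectation in a finite-dimensional space. Fix a state, with reports $a_\tau$ and common-knowledge answer $a$. Samet's theorem gives $e(a_\tau)\to e(a)$.

Let $\nu$ be the law of $T(\delta_t)$ on the common-knowledge cell. Then $a=b(\nu)$, and $a_\tau=b(\rho)$ for some $\rho$ supported within the support of $\nu$. For small $\varepsilon>0$, the distribution $\nu-\varepsilon\rho+\varepsilon\delta_{a_\tau}$ has best response $a$ and has $a_\tau$ in its support. Item 3 now gives $L(a,a_\tau)\to0$, so $a_\tau\to a$. □

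In particular, the range of a nonconstant exact query contains a continuum. No countable report space supports one, whatever the reward. This includes finite label sets and strings under edit distance.

## 4. THE POSSIBLE LIMITS OF INFERENCE

We now ask how badly the other mechanisms can behave. Let $Y=A=E$ be a finite-dimensional real space with a smooth, strictly convex norm. Fix $1<p<\infty$ and the loss $\|a-a'\|^p$. Each $\nu\in\Delta(E)$ has a unique best response $b(\nu)$, its *barycenter*. We take the query to be $T=b$, and we write $\bar\nu$ for the ordinary mean.

Let $J:E\to E^*$ be the gradient of $\|\cdot\|^p/p$. It is an odd homeomorphism, positively homogeneous of degree $p-1$, with $\langle Jz,z\rangle=\|z\|^p$ and $\|Jz\|=\|z\|^{p-1}$. The barycenter is characterized by
$$\textstyle\sum_x\nu(x)\,J(b(\nu)-x)=0.\tag{5}$$
It is continuous in the atoms and weights, and it commutes with translations and with multiplication by real scalars. As the positive weights on two distinct points vary, their barycenter traces the open segment between them. Equal weights give the midpoint.

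For a finite probability space, we give the $E$-valued random variables the norm $(\mathbb E\|x\|^p)^{1/p}$. This norm is again smooth and strictly convex, and we write $J$ for its gradient map as well.

**LEMMA 4.1.** *In a connected setting, inference converges to a constant report.*

PROOF. Each player's strategies form a subspace, and a best response is the nearest point of that subspace. Let $x$ be a nonconstant strategy, $y$ the response to $x$, and $x'$ the response to $y$. By connectedness, $x\ne y$.

We have $\|x'-y\|\le\|x-y\|$, and equality would force $x'=x$. In that case $J(x-y)$ would vanish on both subspaces, giving $\|x-y\|^p=0$. So $\|x'-y\|/\|x-y\|<1$.

This ratio is continuous in $x$ and invariant under scaling and adding constants. By compactness it is bounded away from one. The steps therefore shrink geometrically. The limit is a strategy of both players, so it is constant. □

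*Definition 4.2.* Let $\mu\in\Delta(E)$ have support $S$.

- The *range* $R(\mu)$ is the closure of the set of limits of inference over all connected settings with $t\sim\mu$.
- A linear functional $\varphi$ is a *barrier* if some $u$ with $\varphi(u)=1$ satisfies $\|z+su\|\ge\|z\|$ for all $z\in\ker\varphi$ and $s\in\mathbb R$. Equivalently, $\langle Jz,u\rangle=0$ on $\ker\varphi$. Put
$$K(S)=\{x:\varphi(x)\le\max\nolimits_S\varphi\text{ for every barrier }\varphi\}.$$
- Let $E_0$ be the subspace of those $u$ for which $z\mapsto\langle Jz,u\rangle$ is linear. Let $V$ be the common kernel of these linear functionals.

If $p\ne2$, homogeneity gives $E_0=\{0\}$ and $V=E$.

If $p=2$, then $E_0$ is the largest Euclidean summand of $E$, and $V$ is its complement. Indeed, $\|u\|^2=\langle Ju,u\rangle$ is a quadratic form on $E_0$. Also $E_0\cap V=\{0\}$, so $E=E_0\oplus V$ by counting dimensions. Integrating $\langle J(v+su),u\rangle=s\|u\|^2$ gives $\|v+u\|^2=\|v\|^2+\|u\|^2$ for $v\in V$ and $u\in E_0$. Conversely, differentiating such an identity shows that any Euclidean summand of this kind lies in $E_0$.

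**THEOREM 4.3.** *If the support $S$ of $\mu$ affinely spans $E$, then*
$$R(\mu)=K(S)\cap(\bar\mu+V).$$
*For every $\eta>0$, the same closure is obtained from settings in which player 1 always knows $t$ and player 2 knows $t$ with probability at least $1-\eta$.*

So when $V=E$, the range depends only on which values of the truth are possible. Their probabilities play no role.

### 4.1. Two constraints on reports

**LEMMA 4.4.** *$V$ is the linear span of the vectors $b(\nu)-\bar\nu$, for $\nu\in\Delta(E)$.*

PROOF. If $u\in E_0$, then (5) gives $\langle J(b(\nu)-\bar\nu),u\rangle=0$. So these vectors lie in $V$.

Now let a linear functional $\varphi$ vanish on all of them, and put $g=\varphi\circ J^{-1}$. For $\xi_1,\xi_2\in E^*$, the uniform mixture of $J^{-1}\xi_1$, $J^{-1}\xi_2$ and $-J^{-1}(\xi_1+\xi_2)$ has barycenter zero. Hence $g(\xi_1)+g(\xi_2)=g(\xi_1+\xi_2)$. Being continuous, $g$ is linear. Thus $\varphi=\langle J\cdot,u\rangle$ for some $u$, which then lies in $E_0$. So $\varphi$ vanishes on $V$. □

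Call a set *stable* if it contains the barycenter of every finitely supported distribution on it. Let $N$ be the smallest stable set containing $S$. It is convex, and it has nonempty interior because $S$ spans.

**LEMMA 4.5.** *The closure of $N$ is $K(S)$.*

PROOF. Let $\varphi$ be a barrier with vector $u$. For $z\in\ker\varphi$, the strictly convex function $s\mapsto\|z+su\|^p$ is minimized at zero. Therefore $\langle Jx,u\rangle$ has the sign of $\varphi(x)$ for every $x$. By (5), $\varphi(b(\nu))$ cannot exceed every value of $\varphi$ on the support of $\nu$. Thus $K(S)$ is stable and contains $\overline N$.

A closed convex set with interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [Rockafellar 1970, Theorem 18.8]. Let $x$ be such a point of $\overline N$, with half-space $\{\varphi\le\varphi(x)\}$. It suffices to show that $\varphi$ is a barrier.

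The stable sets $r(\overline N-x)$ increase with $r$, and their union has closure $\{\varphi\le0\}$. This half-space is therefore stable. By reflection and translation, so is the hyperplane $\{\varphi=1\}$. By (5), zero is not in the convex hull of $\{Jz:\varphi(z)=1\}$.

Separation and homogeneity give $u\neq0$ with $\langle Jz,u\rangle\ge0$ whenever $\varphi(z)>0$. By continuity and oddness, $\langle Jz,u\rangle=0$ on $\ker\varphi$. Since $\langle Ju,u\rangle>0$, we have $\varphi(u)\ne0$, and we may rescale $u$. □

Every report in an inference sequence lies in $N$. By Lemma 4.4, the prior mean of every strategy in the sequence lies in $\bar\mu+V$. This proves $R(\mu)\subseteq K(S)\cap(\bar\mu+V)$.

### 4.2. Moving a barycenter by regrouping

A *grouping* consists of a finite set $I$ with positive probabilities $\pi_i$, labels $t_i\in S$, and successively coarser partitions $\mathcal P_0,\dots,\mathcal P_D$. The first partition consists of singletons, and the last is $\{I\}$. Repetitions are allowed.

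Assign $t_i$ to the singleton $\{i\}$. Assign to each later block the barycenter of the values of its sub-blocks, weighted by their probabilities. The *value* of the grouping is the value of the final block, and its *law* is the distribution of $t_i$.

Groupings with laws $\lambda_j$ and values $x_j$ can be *merged* with weights $\alpha_j$. Pad them to equal depth, take their weighted disjoint union, and add one level. The result has law $\sum\alpha_j\lambda_j$ and value $b(\sum\alpha_j\delta_{x_j})$. It follows that $N$ is the set of all values. It also follows that the set $\Lambda(x)\subseteq\Delta(S)$ of laws of groupings with value $x$ is convex.

For intuition, consider cubic loss on the line. If an opponent reports $x+2\varepsilon$ with probability $1/5$ and $x-\varepsilon$ otherwise, the best response is $x$. This exceeds the mean by $2\varepsilon/5$. A bias of order $\varepsilon$ has used up a variance of only order $\varepsilon^2$, which suggests that many small steps can accumulate a large bias. We prove this by duality.

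Call $f:N\to\mathbb R$ *$b$-convex* if $f(b(\nu))\le\mathbb E_\nu f$ for all $\nu\in\Delta(N)$.

**LEMMA 4.6.** *Let $x,y\in N$ and $\mu\in\Lambda(y)$. If $f(x)=f(y)$ for every bounded $b$-convex $f$, then $x$ is a limit of values of groupings with law $\mu$.*

PROOF. For $c\in\mathbb R^S$, let $f_c(z)=\inf_{\lambda\in\Lambda(z)}\langle c,\lambda\rangle$. This function is bounded, and merging shows that it is $b$-convex. Hence $f_c(x)=f_c(y)\le\langle c,\mu\rangle$ for every $c$. By separation, there are $\lambda_k\in\Lambda(x)$ converging to $\mu$.

Since $\mu$ has full support on $S$, we can write $\mu=\alpha_k\lambda_k+(1-\alpha_k)\rho_k$ with $\rho_k\in\Delta(S)$ and $\alpha_k\to1$. Merge a grouping of law $\lambda_k$ and value $x$ with a one-level grouping of law $\rho_k$. The result has law $\mu$. Its value tends to $x$, because the points $b(\rho_k)$ are bounded. □

**PROPOSITION 4.7.** *The values of groupings with law $\mu$ are dense in $K(S)\cap(\bar\mu+V)$.*

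PROOF. Let $f$ be bounded and $b$-convex. It is midpoint convex and bounded, so it is convex on the interior of $N$. In particular, it is locally Lipschitz and differentiable almost everywhere there.

Fix a point $x$ of differentiability and any $\nu\in\Delta(E)$, and let $Z\sim\nu$. For every real $s$, the variable $x+s(Z-b(\nu))$ has barycenter $x$. For small $s$ it lies in $N$, so
$$f(x)\le f(x)+s\langle\nabla f(x),\bar\nu-b(\nu)\rangle+o(|s|).$$
Both signs of $s$ are allowed, so the linear term is zero. By Lemma 4.4, $\nabla f$ vanishes on $V$ almost everywhere. By Fubini's theorem and continuity, $f(x)=f(y)$ for any interior points with $x-y\in V$.

Next we find an interior point $y$ with $\mu\in\Lambda(y)$. Choose an interior point $x_0$ and $\lambda\in\Lambda(x_0)$. Write $\mu=\alpha\lambda+(1-\alpha)\rho$ with $0<\alpha<1$ and $\rho\in\Delta(S)$, and merge as before. The value $y$ is a convex combination of $x_0$ and $b(\rho)$ with positive weight on $x_0$, so it is interior. Applying Lemma 4.4 at each level gives $y\in\bar\mu+V$.

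Lemma 4.6 now applies to every interior point of $N$ in $\bar\mu+V$. Because $y$ is one of them, these points are dense in $\overline N\cap(\bar\mu+V)$. Lemma 4.5 completes the proof. □

### 4.3. Two players can carry out any grouping

A grouping uses many partitions in a prescribed order, while inference has only two and alternates between them. We recover the order by making the levels act at very different speeds.

Fix a grouping, and take $w_0=1$ and $w_1,\dots,w_D>0$. Let $\Omega=I\times\{0,\dots,D\}$, with prior proportional to $\pi_iw_k$ and truth $t(i,k)=t_i$. Player 1 observes $i$. Player 2 observes $k$ and the block of $\mathcal P_k$ containing $i$. This setting is connected, and $t$ has the law of the grouping. Player 1 always knows $t$, and player 2 knows it whenever $k=0$.

Let $X$ be the space of $E$-valued random variables on $(I,\pi)$, and let $X_k$ be the subspace of those constant on the blocks of $\mathcal P_k$. The nearest-point map $P_k$ onto $X_k$ takes barycenters block by block. The value of the grouping is therefore the constant $P_D\cdots P_1t$.

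For $j\le D$ and positive weights $w=(w_1,\dots,w_j)$, define
$$\Gamma_w(x)=\operatorname*{argmin}_{z\in X}\Big(\|z-x\|^p+\sum_{k=1}^jw_k\|z-P_kx\|^p\Big).$$
If player 1 uses $x\in X$, then player 2 responds with $P_kx$ at level $k$. So for $j=D$, player 1's successive strategies are $t,\Gamma_w(t),\Gamma_w^2(t),\dots$. Player 2's response to $t$ is her truthful strategy, so it does not matter who starts.

Put
$$r_k(x)=\|x-P_kx\|,\qquad F_w=\sum_{k=1}^jw_kr_k^p,\qquad\xi_w(x)=\sum_{k=1}^jw_kJ(x-P_kx).$$
Let $w^-$ be $w$ with its last entry deleted. Empty sums are zero.

**LEMMA 4.8.** *Let $1\le j\le D$.*

*(a) At every point, $F_w^{1-1/p}\le w_j^{-1/p}\|\xi_w\|$ and $\|\xi_{w^-}\|\le2\|\xi_w\|$.*

*(b) For every $\theta>0$ there is $\beta>0$ such that, if $\sum_{k=1}^jw_k<\beta$ and $x'=\Gamma_w(x)$, then*
$$\|\xi_w(x)\|\le(1+\theta)\|x-x'\|^{p-1}.\tag{6}$$
*If moreover $F_w(x)^{1-1/p}\le\kappa\|\xi_w(x)\|$, then*
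$$\|x-x'\|\le(1+\theta)\,\kappa\,\big(F_w(x)^{1/p}-F_w(x')^{1/p}\big).\tag{7}$$

PROOF. (a) For $k\le j$, the functional $J(x-P_kx)$ vanishes on $X_k\supseteq X_j$. Therefore
$$w_jr_j^p\le F_w=\langle\xi_w,x-P_jx\rangle\le\|\xi_w\|\,r_j\le\|\xi_w\|(F_w/w_j)^{1/p}.$$
This gives the first inequality. It also gives $w_jr_j^{p-1}\le\|\xi_w\|$, and the second inequality follows by the triangle inequality. Repeating the argument with $w^-$ and its successors yields a bound whose constant is independent of the weights:
$$\sum_{k=1}^jw_kr_k^{p-1}\le2^D\|\xi_w\|.\tag{8}$$

(b) Let $s=\|x-x'\|$. The first-order condition for $x'$ is
$$J(x-x')=\sum_{k=1}^jw_kJ(x'-P_kx).\tag{9}$$
For every $\gamma>0$ there is $C_\gamma$ such that, for all $a,v\in X$,
$$\|J(a+v)-J(a)\|\le\gamma\|a\|^{p-1}+C_\gamma\|v\|^{p-1}.$$
When $\|v\|/\|a\|$ is small, this follows from homogeneity and uniform continuity near the unit sphere. Otherwise it follows from $\|Jz\|=\|z\|^{p-1}$.

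Apply this with $a=x-P_kx$ and $v=x'-x$, and use (8) and (9):
$$\|\xi_w(x)\|\le s^{p-1}+\gamma2^D\|\xi_w(x)\|+C_\gamma\beta s^{p-1}.$$
Choosing $\gamma$ small and then $\beta$ small proves (6).

By convexity and (9),
$$F_w(x)\ge\sum_{k=1}^jw_k\|x'-P_kx\|^p+p\langle J(x-x'),x-x'\rangle\ge F_w(x')+ps^p.$$
Since $u^p-v^p\le pu^{p-1}(u-v)$ for $u\ge v\ge0$, we obtain
$$s^p\le F_w(x)^{1-1/p}\big(F_w(x)^{1/p}-F_w(x')^{1/p}\big).$$
The first factor is at most $\kappa(1+\theta)s^{p-1}$, which proves (7). □

**PROPOSITION 4.9.** *For all $0\le j\le D$ and $\eta,\beta>0$, there are positive $w_1,\dots,w_j$ with sum less than $\beta$ such that $\Gamma_w^\tau(t)$ converges to a point of $X_j$ at distance less than $\eta$ from $P_j\cdots P_1t$.*

PROOF. We use induction on $j$. The case $j=0$ is trivial. For the inductive step, let $z=P_{j-1}\cdots P_1t$. We will show that the orbit first comes near $z$, and then travels to $X_j$ along a path of almost minimal length.

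The nearest point $P_jz$ is unique. By compactness there is therefore $\theta\in(0,1)$ such that
$$v\in X_j,\quad\|v-z\|\le(1+\theta)^2(r_j(z)+2\theta)+2\theta\quad\Longrightarrow\quad\|v-P_jz\|<\eta.\tag{10}$$
Decrease $\beta$ so that Lemma 4.8(b) applies with this $\theta$. By induction, choose $w^-$ with sum less than $\beta$ whose orbit converges to a point of $X_{j-1}$ at distance less than $\theta$ from $z$. Put $\kappa=2(1+1/\theta)w_{j-1}^{-1/p}$.

Along that orbit $F_{w^-}\to0$. So at some time $\tau_0$ the orbit is at distance less than $\theta$ from $z$ and satisfies $2\kappa F_{w^-}^{1/p}<\theta$.

Now append a weight $w_j=\varepsilon$, and write $x^\tau=\Gamma_w^\tau(t)$. The minimizer defining $\Gamma_w(x)$ is jointly continuous in $x$ and $\varepsilon\ge0$. For small $\varepsilon>0$, the weights still sum to less than $\beta$, and
$$\|x^{\tau_0}-z\|<\theta,\qquad2\kappa F_w(x^{\tau_0})^{1/p}<\theta.\tag{11}$$

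By Lemma 4.8(a), inequality (7) always holds with constant $\varepsilon^{-1/p}$. Summing it shows that the orbit has a limit $x^\infty$, and that
$$\|x^\infty-x^\tau\|\le(1+\theta)\big(F_w(x^\tau)/\varepsilon\big)^{1/p}\quad\text{for all }\tau.\tag{12}$$
By (6), $\xi_w(x^\tau)\to0$. Hence $F_w(x^\infty)=0$ and $x^\infty\in X_j$.

Let $\tau_1\ge\tau_0$ be the first time at which $F_{w^-}\le\theta\varepsilon r_j^p$, or $\infty$ if there is none. If $j=1$, then $\tau_1=\tau_0$. At times $\tau_0\le\tau<\tau_1$ we have $F_w\le(1+1/\theta)F_{w^-}$. Lemma 4.8(a), applied to $w^-$ and then to $w$, gives
$$F_w^{1-1/p}\le(1+1/\theta)\,w_{j-1}^{-1/p}\|\xi_{w^-}\|\le\kappa\|\xi_w\|.$$
Summing (7) over these times and using (11) gives $\|x^{\tau_1}-z\|<2\theta$.

If $\tau_1$ is finite, then $F_w\le(1+\theta)\varepsilon r_j^p$ at that time. Since $r_j$ is 1-Lipschitz, (12) gives
$$\|x^\infty-x^{\tau_1}\|\le(1+\theta)^2r_j(x^{\tau_1})\le(1+\theta)^2(r_j(z)+2\theta).$$
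This is trivially true if $\tau_1=\infty$. So (10) applies to $v=x^\infty$. □

PROOF OF THEOREM 4.3. Section 4.1 proved one inclusion. For the other, Proposition 4.7 approximates any point of $K(S)\cap(\bar\mu+V)$ by the value of a grouping with law $\mu$. Proposition 4.9 with $j=D$ approximates that value by a limit of inference. In the resulting setting, player 2 fails to know $t$ with probability less than $\beta$, which is arbitrary. □

The spanning assumption was used only to give $N$ an interior. For arbitrary $\mu$, the theorem therefore holds with $E$ replaced by the affine hull of $N$.

### 4.4. Consequences for particular norms

**COROLLARY 4.10.** *Let the support $S$ of $\mu$ affinely span $E$.*

1. *If $E$ is Euclidean and $p\ne2$, or $E$ is a non-Euclidean plane and $p>1$, then $R(\mu)$ is the convex hull of $S$.*
2. *Let $E=\ell_q^n$ with $n\ge2$, $1<q<\infty$ and $q\ne2$. For every $p>1$, a point lies in $R(\mu)$ exactly when its projection onto each pair of coordinates lies in the convex hull of the projection of $S$.*
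3. *For every $n\ge3$, there are norms on $\mathbb R^n$ arbitrarily close to the Euclidean norm such that $R(\mu)=\mathbb R^n$ for every such $\mu$ and every $p>1$.*

PROOF. (1) In a Euclidean space or a plane, every nonzero functional is a barrier. In the planar case, take $u$ in the kernel of $Jz$, where $z$ spans $\ker\varphi$. A plane with a nonzero Euclidean summand is Euclidean, so $V=E$ in both cases.

(2) Put $\chi(s)=\operatorname{sgn}(s)|s|^{q-1}$. The barrier condition reads $\sum_iu_i\chi(z_i)=0$ on $\ker\varphi$. By the planar case, every nonzero functional involving at most two coordinates is a barrier.

Suppose a barrier has three nonzero coefficients $c_1,c_2,c_3$. We may choose them so that $u_1\ne0$. With $v_i=u_i/\chi(c_i)$, we get $\sum_{i\le3}v_i\chi(y_i)=0$ whenever $y_1+y_2+y_3=0$. Taking $y=(1,-1,0)$, $(1,0,-1)$ and $(1,1,-2)$ gives $(2-2^{q-1})v_1=0$, a contradiction.

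It remains to check that $V=E$ when $p=2$. The function $\langle J\cdot,u\rangle$ equals $u_i$ at the basis vector $\mathbf e_i$, and $2^{(2-q)/q}(u_i\pm u_k)$ at $\mathbf e_i\pm\mathbf e_k$. It is linear only if $u=0$.

(3) It suffices to find a norm without barriers, because a nonzero $u\in E_0$ would give the barrier $\langle J\cdot,u\rangle/\|u\|^p$. We use a subspace of $\ell_q$, in the manner of Bohnenblust [1941].

Choose generic functionals $a_1,\dots,a_{n+4}$. Any $n$ of them are then independent, and the planes spanned by any three disjoint pairs have only zero in common. For $2<q\le3$, let $\|z\|^q=\sum_j|a_j(z)|^q$. As $q\downarrow2$ this tends to a Euclidean norm, which a change of coordinates makes the standard one.

A barrier $\varphi$ would satisfy $\sum_ja_j(u)\chi(a_j(z))=0$ on $M=\ker\varphi$. At least five indices have $a_j(u)\neq0$. The function $\chi$ is $C^2$ except at zero. So for each such index, either $a_j$ vanishes on $M$, or its singularity is canceled by another $a_k$ whose restriction to $M$ is a nonzero multiple of $a_j|_M$. In the second case, $\varphi$ lies in the plane of $a_j$ and $a_k$ and is parallel to neither.

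If $\varphi$ is parallel to some $a_i$, another of the five indices then gives three dependent functionals, which is impossible. Otherwise all five indices belong to pairs whose planes contain $\varphi$. Distinct such pairs are disjoint, so there are at least three of them. This contradicts genericity. □

Norms without barriers are in fact typical in dimension three or more [Bosznay and Garay 1986].

To illustrate item 2, let $t$ be the indicator vector of $n$ mutually exclusive events, each of which is possible, with positive probability that none occurs. Under squared $\ell_q$ distance, $R(\mu)=\{x\ge0:x_i+x_k\le1\text{ for }i\ne k\}$. The players can come to agree on a report of nearly $1/2$ for every one of the events.

## 5. MECHANISMS FOR MANY PLAYERS

Waggoner and Chen also consider arranging players in a cycle, with each compared against a neighbor. Inference then starts from one player's truthful strategy and passes around the cycle, each player responding to the previous one. Here we can go beyond power losses.

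Let reports be real, with loss $\ell(a-a')$ for an even, strictly convex, continuously differentiable $\ell$. Write $\psi=\ell'$. The query is again the best response $b(\nu)$, which solves $\sum_x\nu(x)\psi(x-b(\nu))=0$.

**THEOREM 5.1.**

1. *Suppose $\psi(z)=cz+O(z^2)$ as $z\to0$, for some $c>0$. Let $t$ lie in an interval of length $W$, and choose $M>0$ with $|\psi(z)/c-z|\le Mz^2$ for $|z|\le W$. For any number of players and any partitions, every strategy $s$ in the inference sequence satisfies*
$$\mathbb E\,e^{4M|s-a|}\le\mathbb E\,e^{4M|t-a|}\quad\text{for all }a\in\mathbb R.$$
*Any constant limit is within $MW^2/2$ of $\mathbb E\,t$.*
2. *Otherwise, for every $\mu\in\Delta(\mathbb R)$, the limits over all finite cycles and connected settings with $t\sim\mu$ are dense in the convex hull of the support of $\mu$.*

The two conclusions exclude each other. In the first case, if $t\in\{0,1\}$ equals $1$ with probability $\varepsilon$, then any constant limit is $O(\varepsilon)$.

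PROOF. (1) All reports stay in the interval. Put $\lambda=4M$. We claim that
$$e^{\lambda z}-1\ge\lambda\psi(z)/c\qquad(|z|\le W).$$
For $z\ge-2/\lambda$, we have $e^{\lambda z}-1\ge\lambda z+\lambda^2z^2/4=\lambda(z+Mz^2)$. For $z<-2/\lambda$, monotonicity gives $\lambda\psi(z)/c\le\lambda\psi(-2/\lambda)/c\le-1$. This proves the claim.

Averaging it over $z=x-b(\nu)$ shows that $e^{\lambda x}$ is $b$-convex on the interval. By symmetry so is $e^{-\lambda x}$. Positive multiples and maxima preserve $b$-convexity, so $e^{\lambda|x-a|}$ is $b$-convex too.

The prior expectation of a $b$-convex function cannot increase in passing from $t$ to a truthful strategy, or from a strategy to a best response. This proves the displayed bound. For a constant limit $x$, Hoeffding's lemma gives
$$e^{\pm\lambda x}\le\mathbb E\,e^{\pm\lambda t}\le e^{\pm\lambda\mathbb Et+\lambda^2W^2/8}.$$
Hence $|x-\mathbb Et|\le MW^2/2$.

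(2) A cycle of players holding the partitions $\mathcal P_0,\dots,\mathcal P_D$ computes the value of a grouping in one pass and repeats it thereafter. We may assume that $\mu$ is not a point mass. Then $N$ is the interval spanned by its support, and $b(\mu)$ is interior. The proof of Lemma 4.6 applies unchanged. So it suffices to show that every bounded $b$-convex $f$ is constant on the interior of $N$.

As before, $f$ is convex there. If it is not constant, it has a second-order expansion at some point $x$ with $f'(x)\ne0$. After reflecting and scaling, $f(x+z)-f(x)\le z+Cz^2$ for some $C>0$ and all small $|z|$.

For small $y,z>0$, put weights proportional to $\psi(y)$ on $x+z$ and $\psi(z)$ on $x-y$. The best response is $x$, so
$$\psi(y)(z+Cz^2)\ge\psi(z)(y-Cy^2).$$
With $g(z)=\psi(z)/z>0$, this reads $g(y)(1+Cz)\ge g(z)(1-Cy)$.

Let $c=\liminf_{z\downarrow0}g(z)$. Sending one variable at a time to zero shows that $0<c<\infty$ and $c(1-Cz)\le g(z)\le c(1+Cz)$. Thus $\psi(z)=cz+O(z^2)$, contrary to assumption. □

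## 6. COMPARISON OF REWARDS

Table I collects the results for connected settings in which the support of the truth spans the report space.

**Table I. Closure of the possible limits of inference**

| Loss | Players | Possible limits |
|---|---|---|
| squared Euclidean distance | 2 | the mean only |
| Euclidean distance to a power $p>1$, $p\neq2$ | 2 | the convex hull of the support |
| $\ell_q^n$ distance to a power $p>1$, with $1<q<\infty$, $q\ne2$, $n\ge2$ | 2 | all points consistent with the hull on each pair of coordinates |
| a norm without barriers, to a power $p>1$ | 2 | the whole space |
| $\log\cosh z$ or $z^2+\lvert z\rvert^3$ | many | controlled by Theorem 5.1(1) |
| $z^2+\lvert z\rvert^{2.99}$ | many | the convex hull of the support |

The last row shows that even a twice continuously differentiable, strongly convex loss need not protect the designer. The row above it shows that some protection is available without exactness. She may choose a loss that grows only linearly for large disagreements, provided it is close enough to quadratic for small ones.

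## 7. CONCLUSIONS

The success of output agreement for the mean depends on squared Euclidean distance. Up to relabeling, it is essentially the only reward under which inference always finds the common-knowledge answer. Among powers of smooth, strictly convex norms, the only information about probabilities that inference is guaranteed to preserve is the mean on a Euclidean summand, and this requires $p=2$.

These are worst-case results. Our settings may have many states and converge slowly, and we give no bounds on either. It remains open how far inference can drift within a bounded number of rounds, and what replaces the criterion of Theorem 5.1 when there are only two players.
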